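# Contextual Experts That Audit Their Own Regret: Oracle Inequalities for Active Stream Mining

Claude

*Autonomous unpublished manuscript*

***Abstract*—A stream mining system chooses one of $n_c$ classifiers for each instance from a $D$-dimensional context, and pays $c$ for each label it inspects. For $\alpha$-Hölder accuracies, Tekin and van der Schaar proved regret $\tilde O(c^{1/3}T^{\gamma})$ with $\gamma=(2\alpha+D)/(3\alpha+D)$. We show that the system can measure its own regret with far fewer labels than learning requires, and can set its label budget from the measurement. The resulting algorithm satisfies an oracle inequality over tree-structured selection rules of all sizes, without any smoothness or margin assumption. Under the Hölder condition, and without knowing its parameters, it attains the minimax regret $\Theta((c\log n_c)^{1-\gamma}T^\gamma)$. It also attains $o(T^\gamma)$ on every fixed distribution, and a smaller exponent whenever the best classifier changes only across a lower-dimensional set. On i.i.d. streams it can match any given learners within a constant factor, up to an additive $\tilde O(T^{(\alpha+D)/(2\alpha+D)})$. We prove that this additive term is optimal up to logarithms.**

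***Index Terms*—Stream mining, active learning, contextual experts, model selection, oracle inequality, minimax regret.**

## I. Introduction

Consider a diagnostic system that holds several trained classifiers and uses a patient's record to decide which one to trust. It finds out which classifiers were right only by ordering an expensive test. Tekin and van der Schaar [1] formulated this as a contextual experts problem whose regret counts both excess errors and label payments. Their main theorem bounds the regret by $\tilde O(c^{1/3}T^\gamma)$, where throughout

$$\gamma=\frac{2\alpha+D}{3\alpha+D}.$$

The algorithms of [1] buy labels on schedules that do not depend on the labels' values. They therefore pay for the hardest Hölder problem even when the map from contexts to best classifiers is simple. To pay less, a learner must recognize that it is already doing well. This appears circular, because its benchmark is the unknown optimal rule.

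We avoid the circularity by estimating the *reward* of the optimal rule without learning the rule. Our algorithm, *Self-Audited Contextual Experts* (SACE), tracks its own regret with $\tilde O(T^{2/3})$ extra labels, and raises its budget only when the estimate rises. We prove the following.

- On every context sequence, SACE performs as well as if its budget had been tuned to the best tree rule, up to an absolute constant and the cost of the audit (Theorem 1).
- Under the assumptions of [1], it competes with arbitrary given learners, up to the regret rate of learning with free labels (Theorem 2).
- Its worst-case regret is optimal in $T$, $c$ and $n_c$ (Theorem 3), and the additive term in Theorem 2 is optimal up to logarithms (Theorem 4).

Table I lists consequences. A single algorithm attains all rows, without being told $\alpha$ or which row applies.

**TABLE I. Regret under the Hölder condition, for large $T$**

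| Streams | Theorem 1 of [1] | SACE |
|---|---|---|
| Worst case | $c^{1/3}T^\gamma\log T$ | $(c\log n_c)^{1-\gamma}T^\gamma$ |
| Any fixed distribution | $T^\gamma\log T$ | $o(T^\gamma)$ |
| $\alpha=D=1$, finitely many changes of best classifier | $T^{3/4}\log T$ | $T^{2/3}\log^2T$ |
| $\alpha=1$, $D=2$, finitely many rectifiable boundary curves, bounded density | $T^{4/5}\log T$ | $T^{5/7}$ |
| Only $d$ relevant coordinates | $T^\gamma\log T$ | $T^{(2\alpha+d)/(3\alpha+d)}$ |

Section II reviews earlier work and Section III sets up the problem. Section IV presents and analyzes SACE, and Section V combines it with other learners. Section VI proves the lower bounds. Sections VII and VIII discuss scope and conclude.

## II. Related Work

### A. Related Work on Costly Labels

Our base learner is the label efficient forecaster of [2]. Regret of order $c^{1/3}T^{2/3}$ with paid observations appears in [3]. When $\alpha$ is known, tuning [2] on a grid already gives the first row of Table I, but not the other rows.

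Cai and Kandasamy [4] obtain nearly tight cost-sensitive bounds for estimating the means of finitely many known types, and upper bounds for kernel classes. Balagopalan *et al.* [5] treat contextual partial monitoring with a known, well-specified model class. In these works the label rate is set from a structure given in advance. Here the appropriate structure and its size are unknown. Methods such as [6], [7] save labels under margin conditions, which we do not assume.

### B. Related Work on Estimating Achievable Performance

Blum and Hu [8] estimate the error of the best union of intervals with a number of labels independent of the number of intervals. They inspect a few cells of equal mass, and our groups are an online counterpart of those cells. Optimal values in linear contextual bandits are estimated in [9], and an estimated gap triggers model changes in [10].

Our estimator uses the multilevel Monte Carlo differences for expected maxima from [11], [12]. We clip these differences and show that the clipped estimator remains valid when the samples in a group have different means. This removes the need for smoothness or stationarity.

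### C. Related Work on Trees, Restarts and Testing

Priors on tree prunings come from [13], and box-counting conditions for dyadic trees from [14]. Our schedule resembles the restart strategies of [15]. Randomized checks on several scales drive adaptation in [16], [17]. Theorem 4 builds on the moment-matching bound of Juditsky and Nemirovski [18] for testing positivity. It adds a step, in the spirit of bounded independence plus noise [19], that makes the hard alternatives easy for one particular competitor.

## III. Problem Formulation

### A. System Model

Let $\mathcal F$ be a set of $n_c\ge2$ classifiers and let $\mathcal X=[0,1]^D$. In round $t=1,\dots,T$, a *learner* sees a context $x_t\in\mathcal X$ and selects $f_t\in\mathcal F$. It then sees the classifiers' predictions and chooses $a_t\in\{0,1\}$. If $a_t=1$, it pays $c$ and sees the label. The label reveals, for every $f$, the indicator $r_t(f)$ that $f$ was correct. Learners may randomize.

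We assume $1\le c\le T$. For $c<1$, our upper bounds hold with $c$ replaced by $1$.

### B. Contexts and Accuracies

Rounds are independent, and $x_t$ has an arbitrary unknown law $\mu_t$. The conditional law of the label and predictions given the context is the same in every round. Taking $\mu_t=\mu$ gives the i.i.d. model of [1], and point masses give arbitrary fixed arrival sequences. The accuracy of $f$ is $\pi_f(x)=\mathrm E[r_t(f)\mid x_t=x]$. The following assumption of [1] is used only where stated.

*Assumption 1:* $|\pi_f(x)-\pi_f(x')|\le L\|x-x'\|^\alpha$ for all $f,x,x'$, where $L>0$ and $0<\alpha\le1$.

An exponent above $1$ forces constant accuracies, in which case Theorem 1 below gives $\tilde O(c^{1/3}T^{2/3})$.

### C. The Benchmark and the Regret

With $\pi^*=\max_f\pi_f$, the regret is

$$R(T)=\mathrm E\sum_{t=1}^T\big[\pi^*(x_t)-\pi_{f_t}(x_t)+ca_t\big].$$

Every summand is nonnegative. A *rule* is a measurable map $h:\mathcal X\to\mathcal F$. Its approximation error is

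$$A(h)=\mathrm E\sum_{t=1}^T\big[\pi^*(x_t)-\pi_{h(x_t)}(x_t)\big].$$

### D. Tree Rules

A *hierarchy* is an infinite binary tree of measurable sets, with root $\mathcal X$, in which each node is partitioned by its two children. We use one hierarchy for each nonempty set of coordinates, obtained by halving those coordinates in cyclic order. There are $H=2^D-1$ of them.

A *tree rule* $h$ prunes one hierarchy to a finite partition with $k(h)$ leaves and assigns a classifier to each leaf. Put

$$\kappa=\log(4Hn_c),\qquad \lambda=\kappa+2\log T,\qquad \Xi=c^{1/3}\lambda^2(HT)^{2/3},$$

and assume $T\ge\kappa$. The letter $C$ denotes absolute constants, and $C'$ denotes constants depending only on $L,\alpha,D$. Appendix A states the standard inequalities we use.

## IV. Self-Audited Contextual Experts

SACE consists of an audit, base learners and a schedule. The audit rests on a simple observation. Within a group of similar rounds, the score of the empirically best classifier approximates the benchmark. This score telescopes into corrections over nested blocks, and the correction for a block of $n$ rounds is typically of size $\sqrt n$. A small random sample of blocks therefore suffices to estimate the total.

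**Groups and blocks.** Let $K=\lceil\log_2T\rceil$, so that $K+1\le\min\{T,\lambda\}$. A *grouping* $g$ consists of a hierarchy and a capacity $m\in\{1,2,4,\dots,2^K\}$. There are $Q=H(K+1)$ groupings.

In grouping $g$, round $t$ joins the *group* of the shallowest node that contains $x_t$ and has fewer than $m$ members. Every nonempty group other than the root has a full parent. Hence there are at most $1+2T/m\le4T/m$ nonempty groups. Set $\rho_g=2T\sqrt{\kappa/m}$.

For $j=0,\dots,K$, cut each group, in order of arrival, into *level-$j$ blocks* of $2^j$ rounds, the last possibly shorter. Level-$0$ blocks are single rounds and level-$K$ blocks are the groups. Blocks from different levels or groupings count as distinct.

Let $\mathcal B_g$ be the set of blocks of $g$ at levels $1,\dots,K$. Each $I\in\mathcal B_g$ splits into blocks $I',I''$ of the level below, with $I''$ possibly empty. Write $I_t=I\cap\{1,\dots,t\}$ and define

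$$S_I(t)=\max_f\sum_{s\in I_t}r_s(f),\qquad d_I(t)=S_{I'}(t)+S_{I''}(t)-S_I(t)\ge0,$$

$$\tilde d_I(t)=\min\big\{d_I(t),\,3\sqrt{\lambda|I_t|}\big\}.$$

**The audit.** Let $p=(c^2HT)^{-1/3}$. Give every round $s$ and every block $I\in\bigcup_g\mathcal B_g$ an independent Bernoulli$(p)$ *mark*, written $\xi_s$ or $\xi_I$. A block's mark is drawn when its first member arrives. The audit buys the labels of all marked rounds and of all members of marked blocks.

Let $a'_s$ indicate a label request by the base learner. The audit estimates

$$R_t=\sum_{s\le t}\big[\pi^*(x_s)-\pi_{f_s}(x_s)+ca'_s\big]$$

by the observable quantity

$$\hat R_t=c\sum_{s\le t}a'_s+\sum_{s\le t}\frac{\xi_s}{p}\Big(\max_fr_s(f)-r_s(f_s)\Big)-\min_g\Big\{\rho_g+\sum_{I\in\mathcal B_g}\frac{\xi_I}{p}\tilde d_I(t)\Big\}.\tag{1}$$

We set $R_0=\hat R_0=0$.

**Base learners.** A *family* provides a learner for each budget $b>0$. On a given stream, call $B$ *sufficient* for the family if, for every $b\ge B$ and every starting round, a fresh learner with budget $b$ has expected regret at most $b$ from that round through round $T$.

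A *dictionary* is a countable set of rules with lengths $\ell(h)$ satisfying $\sum_he^{-\ell(h)}\le1$. It defines a family through the forecaster of [2]. Given $b$, set $q_b=\min\{1,b/(4cT)\}$ and $\eta=q_bb/(2T)$. The learner requests each label independently with probability $q_b$. It follows a rule drawn with probability proportional to $\exp(-\ell(h)-\eta\sum_s\hat l_s(h))$, where the sum runs over its own past rounds and

$$\hat l_s(h)=a'_s\big(1-r_s(h(x_s))\big)/q_b.$$

The *tree family* uses all tree rules, with $\ell(h)=\kappa k(h)$. These form a dictionary: at most $H\,\mathrm{Cat}_{k-1}n_c^k$ rules have $k$ leaves, and the Catalan numbers satisfy $\sum_{k\ge1}\mathrm{Cat}_{k-1}4^{-k}=1/2$.

**The schedule.** SACE takes finitely many families, with positive weights $w_i$ summing to one. The tree family has weight at least $1/2$, and in this section it may be the only family. For each $n\ge0$, cut $[2^n,2^{n+1})$ into half-open intervals $\mathcal U_{n,i}$ of lengths $w_i2^n$.

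> **Algorithm SACE.** Set $U_0=1$. For $t=1,\dots,T$:
>
> 1. Find $(n,i)$ with $U_{t-1}\in\mathcal U_{n,i}$. If this pair is new, start a fresh base learner from family $i$ with budget $w_i2^n/8$.
> 2. Observe $x_t$, update the groups and blocks, and draw the new marks.
> 3. Follow the base learner's choice $f_t$.
> 4. Buy the label if the audit or the base learner requests it. Show it to the base learner only if $a'_t=1$.
> 5. Compute (1) and set $U_t=\max\{U_{t-1},\hat R_t\}$.

### A. Regret Bound for SACE

We first bound the error of the audit and then convert that bound into a regret bound. With $G$ ranging over the groups of $g$, define

$$A_g=\sum_G\min_f\sum_{s\in G}\big(\pi^*(x_s)-\pi_f(x_s)\big),\qquad \Gamma=\min_g\{\mathrm EA_g+2\rho_g\}.$$

Let $V(t)=\sum_{s\le t}\pi^*(x_s)$. An audit that saw all labels would estimate $V(t)$ by

$$\tilde V(t)=\max_g\{\tilde V_g(t)-\rho_g\},\qquad \tilde V_g(t)=\sum_{s\le t}\max_fr_s(f)-\sum_{I\in\mathcal B_g}\tilde d_I(t).$$

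The first lemma shows that one good grouping is enough, because unsuitable groupings do not cause overestimation.

*Lemma 1:* $\mathrm E\max_t|\tilde V(t)-V(t)|\le\Gamma+\sqrt{\lambda T}+1$.

*Proof:* Condition on the contexts. The blocks are then fixed and the vectors $r_s$ are independent. Define $\bar S_I$ and $\bar d_I\ge0$ like $S_I$ and $d_I$, with $\pi_f(x_s)$ in place of $r_s(f)$. Telescoping over the levels gives

$$\sum_{I\in\mathcal B_g}d_I(t)=\sum_{s\le t}\max_fr_s(f)-\sum_GS_G(t),\qquad \sum_{I\in\mathcal B_g}\bar d_I(t)=V(t)-\sum_G\bar S_G(t)\le A_g.$$

Suppressing $t$, we obtain

$$\tilde V_g-V=\sum_G(S_G-\bar S_G)+\sum_{I\in\mathcal B_g}(d_I-\tilde d_I-\bar d_I).\tag{2}$$

The first sum in (2) is at most $Z_g=\sum_GZ_G$ in absolute value, where

$$Z_G=\max_{t,f}\Big|\sum_{s\in G_t}\big(r_s(f)-\pi_f(x_s)\big)\Big|.$$

Hoeffding's maximal inequality gives $\mathrm P(Z_G>u)\le2n_ce^{-2u^2/|G|}$, so $\mathrm EZ_G^2\le\kappa|G|$. By Cauchy–Schwarz and the bound on the number of groups, $\mathrm EZ_g\le\rho_g$. Changing one vector $r_s$ changes $Z_g$ by at most $1$. Therefore $\zeta=\max_g(Z_g-\rho_g)_+$ satisfies $\mathrm P(\zeta>u)\le Qe^{-2u^2/T}$, and $\mathrm E\zeta\le\sqrt{\lambda T}$.

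The second sum in (2) is always at least $-A_g$. Thus, for every $g$ and $t$,

$$\tilde V(t)-V(t)\ge-A_g-2\rho_g-\zeta.$$

For the other direction, let $\mathcal E$ be the event that $|S_I(t)-\bar S_I(t)|\le\sqrt{\lambda|I_t|}$ for all blocks and times. Each level of each grouping has $T$ nonempty block prefixes, so

$$\mathrm P(\mathcal E^c)\le2n_cQ(K+1)Te^{-2\lambda}\le1/T.$$

On $\mathcal E$ we have $d_I\le\bar d_I+3\sqrt{\lambda|I_t|}$. Since $\bar d_I\ge0$, this implies $d_I-\tilde d_I\le\bar d_I$. The second sum in (2) is then nonpositive for every $g$, and $\tilde V-V\le\zeta$. Outside $\mathcal E$ we use $\tilde V-V\le T$. Taking expectations completes the proof. ∎

Next we account for sampling. Let $W=\max_t|\hat R_t-R_t|$.

*Lemma 2:* For any base learners, $\mathrm EW\le\Gamma+C\Xi$, and the audit's expected label cost is at most $\Xi$.

*Proof:* Each round is covered by $1+QK\le H\lambda^2$ marks. The expected cost is thus at most $cH\lambda^2pT=\Xi$.

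From (1), for $t\geq1$ we have $|\hat R_t-R_t|\le|\tilde V(t)-V(t)|+|M_t|+Y$, where

$$M_t=\sum_{s\le t}\Big[\Big(\frac{\xi_s}p-1\Big)\Big(\max_fr_s(f)-r_s(f_s)\Big)+\pi_{f_s}(x_s)-r_s(f_s)\Big],$$

$$Y=\max_{g,t}\Big|\sum_{I\in\mathcal B_g}\Big(\frac{\xi_I}p-1\Big)\tilde d_I(t)\Big|.$$

The process $M_t$ is a martingale whose increments have conditional variance at most $1/p$. Doob's inequality gives $\mathrm E\max_t|M_t|\le2\sqrt{T/p}\le2\Xi$.

The numbers $\tilde d_I(t)$ depend only on the stream, which is independent of the marks. Condition on the stream and symmetrize. Given the marks, each of the $QT$ resulting Rademacher sums has squared coefficients totaling at most $\sum_g\sum_{I\in\mathcal B_g}9\lambda|I|\xi_I/p^2$. This total has mean $9\lambda QKT/p$. Since $\log(2QT)\le\lambda$, Jensen's inequality gives

$$\mathrm EY\le2\sqrt{2\lambda}\,\sqrt{9\lambda QKT/p}\le6\sqrt2\,\Xi.$$

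Now apply Lemma 1, noting that $\sqrt{\lambda T}+1\le2\Xi$. ∎

The remaining error $\Gamma$ can be bounded in two ways. The second uses

$$\Lambda=T(\kappa/T)^{\alpha/(2\alpha+D)}.$$

*Lemma 3:*

(i) For every tree rule $h$, $\Gamma\le A(h)+C(\kappa k(h))^{1/3}T^{2/3}$.

(ii) Under Assumption 1, $\Gamma\le C'(\Lambda+\Xi)$.

*Proof:* (i) Write $k=k(h)$ and use the hierarchy of $h$. The groups at the $k-1$ internal nodes of $h$ contain at most $km$ rounds in total. On every other group, $h$ is constant. Hence $\mathrm EA_g\le A(h)+km$.

If $\kappa k\le T$, then $m^*=(\kappa T^2/k^2)^{1/3}$ lies in $[1,T]$, and a capacity in $[m^*,2m^*)$ gives the claim. If $\kappa k>T$, the capacity $2^K$ gives $\Gamma\le5T$, which suffices.

(ii) Use the hierarchy on all coordinates, with a capacity $m\in[m^*,2m^*)$ for $m^*=T(\kappa/T)^{D/(2\alpha+D)}$. Then $\rho_g\le2\Lambda$. A node at depth $l$ has diameter at most $2\sqrt D\,2^{-l/D}$. A classifier that is optimal at one of its points therefore loses at most $C'2^{-\alpha l/D}$ at any other. With $l_0=\lceil\log_2(T/m^*)\rceil$,

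$$A_g\le C'\Big(\sum_{l<l_0}m2^{l(1-\alpha/D)}+T2^{-\alpha l_0/D}\Big).$$

Each individual term is at most $2\Lambda$. If $\alpha<D$, the sum is geometric and $A_g\le C'\Lambda$. If $\alpha=D=1$, the sum has at most $\lambda$ terms, and $\lambda\Lambda\le\Xi$. ∎

The next lemma is the usual exponential weights bound, expressed in terms of budgets.

*Lemma 4:* For each rule $h$ in a dictionary, $B=4\max\{A(h),(c\ell(h))^{1/3}T^{2/3}\}$ is sufficient for the dictionary's family.

*Proof:* Let $b\ge B$. If $q_b=1$, then $b\ge4cT$ exceeds every possible regret. Otherwise let $P_t$ be the distribution over rules used in round $t$. Applying $e^{-z}\le1-z+z^2/2$, for $z\ge0$, to the total weight gives

$$\sum_t\langle P_t,\hat l_t\rangle-\sum_t\hat l_t(h)\le\frac{\ell(h)}\eta+\frac\eta2\sum_t\langle P_t,\hat l_t^2\rangle.$$

The estimates are unbiased and have second moments at most $1/q_b$. From any starting round, the expected regret is therefore at most

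$$A(h)+\frac{\ell(h)}\eta+\frac{\eta T}{2q_b}+cq_bT=A(h)+\frac{8c\ell(h)T^2}{b^2}+\frac b2\le b.\qquad∎$$

The last lemma shows that the schedule rarely climbs far beyond a sufficient budget. The algorithm needs to know neither that budget nor the audit's error.

*Lemma 5:* If $B$ is sufficient for family $i$, then SACE has $R(T)\le C(B+\Gamma+\Xi)/w_i$.

*Proof:* Write $w=w_i$, $W'=2W+1+c$ and $p_n=\mathrm P(U_T\ge2^n)$. Let $n_0$ be the least $n\ge1$ with $w2^n/8\ge B$, so that $2^{n_0}\le\max\{2,16B/w\}$. Fix $n\ge n_0$ and write $\mathcal U_{n,i}=[u,u+w2^n)$.

Suppose that $U_T\ge2^{n+1}$ and $W'\le w2^{n-1}$. Let $\sigma$ be the first time with $\hat R_t\ge u$, and $\tau$ the first time with $\hat R_t\ge u+w2^n$. Since $\hat R_{\sigma-1}<u$ and $R_\sigma-R_{\sigma-1}\le1+c$,

$$R_\tau-R_\sigma\ge w2^n-W'\ge w2^{n-1}.$$

In particular $\tau>\sigma$. So the learner attached to $\mathcal U_{n,i}$ starts in round $\sigma+1$, plays through round $\tau$, and incurs at least four times its budget in regret.

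Condition on the history at the moment this learner starts. Future rounds and the learner's randomness are independent of that history, and regret increments are nonnegative. By sufficiency and Markov's inequality, such an overrun has conditional probability at most $1/4$. The learner starts only if $U_T\ge2^n$. Hence

$$p_{n+1}\le\mathrm P(W'>w2^{n-1})+p_n/4.$$

The sum $\Sigma=\sum_{n>n_0}2^np_n$ is finite, because $U_T\le cT+T/p$. Multiplying the last display by $2^{n+1}$ and summing over $n\ge n_0$ gives

$$\Sigma\le8\,\mathrm EW'/w+(2^{n_0}+\Sigma)/2.$$

Thus $\mathrm EU_T\le2^{n_0+1}+\Sigma\le3\cdot2^{n_0}+16\,\mathrm EW'/w$. Finally, $R_T\le U_T+W$, and $R(T)$ exceeds $\mathrm ER_T$ by at most the audit's label cost. Lemma 2 and $c\le\Xi$ finish the proof. ∎

Together these lemmas give our main result.

***Theorem 1:*** On every stream, with no smoothness assumption, SACE satisfies

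$$R(T)\le C\inf_{h}\Big\{A(h)+\big(c\,\kappa\,k(h)\big)^{1/3}T^{2/3}\Big\}+C\,\Xi,$$

where the infimum is over all tree rules and $C$ is an absolute constant.

*Proof:* Fix $h$. Apply Lemma 5 to the tree family, taking $B$ from Lemma 4 and bounding $\Gamma$ by Lemma 3(i). ∎

### B. Consequences for Hölder Accuracies

Let $\mathcal X_0$ be a set that contains all contexts almost surely. Call a dyadic cube *contested* if no single classifier is optimal at all of its points in $\mathcal X_0$.

*Corollary 1:* Under Assumption 1, SACE satisfies all of the following. In (b)–(d), all parameters other than $T$ are fixed, so $\Xi=O(T^{2/3}\log^2T)$.

(a) If $c\kappa\le T$, then $R(T)\le C'(c\kappa)^{1-\gamma}T^\gamma+C\Xi$.

(b) For every fixed i.i.d. distribution, $R(T)=o(T^\gamma)$.

(c) Suppose that $O(2^{\beta j})$ cubes of side $2^{-j}$ are contested, where $0\le\beta\le D$. Then

$$R(T)=O\big(T^{(2a+\beta)/(3a+\beta)}+\Xi\big)$$

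with $a=\alpha$. If the laws $\mu_t$ have uniformly bounded densities, this holds with $a=\alpha+D-\beta$.

(d) If the accuracies depend on only $d\ge1$ coordinates, then $R(T)=O(T^{(2\alpha+d)/(3\alpha+d)})$.

*Proof:* Let $h_j$ assign to each dyadic cube of side $2^{-j}$ a classifier that is optimal at its center. This rule has $2^{jD}$ leaves and loses at most $\omega_j=2LD^{\alpha/2}2^{-\alpha j}$ at each point.

(a) Apply Theorem 1 to $h_j$ with $2^j\le(T/(c\kappa))^{1/(3\alpha+D)}<2^{j+1}$.

(b) Let $\Delta(x)$ be the smallest positive value of $\pi^*(x)-\pi_f(x)$, or $\infty$ if there is none. The rule $h_j$ loses nothing where $\Delta>\omega_j$, so $A(h_j)\le T\omega_j\,\mu(\Delta\le\omega_j)$. Since $\Delta>0$ everywhere, $\mu(\Delta\le\omega_j)\to0$. Fix $\delta>0$ and take $2^j$ within a factor of two of $\delta T^{1/(3\alpha+D)}$. Then $A(h_j)=o(T^\gamma)$. Also $\Xi=o(T^\gamma)$, because $\gamma\ge3/4$. Therefore

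$$\limsup_{T\to\infty}R(T)/T^\gamma\le C'(c\kappa)^{1/3}\delta^{D/3}.$$

Let $\delta\to0$.

(c) Subdivide only contested cubes, stopping at side $2^{-j}$. The tree has $O(2^{\beta j})$ leaves if $\beta>0$, and $O(j+1)$ leaves if $\beta=0$. Uncontested leaves can be assigned classifiers with no loss. Contested leaves lose at most $\omega_j$ per arrival, and under bounded densities they have total probability $O(2^{-(D-\beta)j})$. In either case $A(h)=O(T2^{-aj})$. Take $2^j\asymp T^{1/(3a+\beta)}$.

(d) Repeat (a) in the hierarchy of the relevant coordinates. ∎

*Remark 1:* These gains cannot come from a sharper analysis of the algorithm in [1, Theorem 1]. With uniformly distributed contexts, that algorithm fills its label quota in a constant fraction of the cells. It therefore pays order $T^\gamma\log T$ whatever the accuracies are.

## V. Competing With Arbitrary Learners

A practitioner may have learners that exploit structure which trees miss, possibly without any known regret bounds. The audit does not depend on how predictions are made, so SACE can use such learners directly.

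***Theorem 2:*** Suppose that Assumption 1 holds, with $L$ and $\alpha$ unknown.

(a) Given any $N$ learners for horizon $T$, add each to SACE as a family that ignores its budget, with weight $1/(2N)$. On every i.i.d. stream,

$$R(T)\le CN\min_{i\le N}R^{(i)}(T)+C'N(\Lambda+\Xi),$$

where $R^{(i)}(T)$ is the regret of learner $i$ run alone on that stream.

(b) Given any dictionary, add its family with weight $1/2$. On every stream,

$$R(T)\le C\inf_h\big\{A(h)+(c\ell(h))^{1/3}T^{2/3}\big\}+C'(\Lambda+\Xi),$$

where the infimum is over the dictionary.

In both cases Theorem 1 continues to hold.

*Proof:* On an i.i.d. stream, a late-starting copy of learner $i$ behaves like an initial segment of a full run. Since regret increments are nonnegative, $R^{(i)}(T)$ is sufficient for its family. In (b), Lemma 4 supplies a sufficient budget. Apply Lemma 5 and Lemma 3(ii). ∎

*Remark 2:* The term $\Lambda\asymp T^{(\alpha+D)/(2\alpha+D)}$ is the cumulative form of the classical Hölder classification rate with free labels [20]. It is polynomially smaller than $T^\gamma$. Hence any exponent between these two that a given learner achieves on a given distribution is inherited by SACE, up to logarithms in the boundary case $\alpha=D=1$.

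## VI. Lower Bounds

In this section labels take values $\pm1$. We use one construction twice. For $0<\epsilon\le1/2$, a grid provides

$$M=\lceil(L/\epsilon)^{D/\alpha}\rceil$$

points of $\mathcal X$ at mutual distance at least $(\epsilon/L)^{1/\alpha}$. Contexts are i.i.d. and uniform on these points. Any label means in $[-\epsilon,\epsilon]$ at the points extend, by McShane's extension and truncation, to an $\alpha$-Hölder function on $\mathcal X$ with constant $2L$. Predicting $\pm1$ against label mean $\theta$ has accuracy $(1\pm\theta)/2$, so Assumption 1 holds.

### A. Worst-Case Regret

The following application of Assouad's method shows that the leading term of Corollary 1(a) is optimal.

***Theorem 3:*** Let $v=\lfloor\log_2n_c\rfloor$ and $cv\le T$. For every learner there is an i.i.d. stream satisfying Assumption 1 with

$$R(T)\ge\tfrac1{16}\min\{1,L^{D/\alpha}\}\,(cv)^{1-\gamma}T^\gamma.$$

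*Proof:* Let the instance be uniform on $\{1,\dots,v\}$, independently of the context. Let the classifiers be all sign functions on this set, repeated as needed. At point $i$ and instance $s$, let the label mean be $\epsilon\sigma_{i,s}$, with independent uniform signs $\sigma_{i,s}$. Extend these means separately for each $s$.

In each round, the learner's possible choices at the $M$ points define a guess of $\sigma$. Its expected excess error is $\epsilon$ times the fraction of wrong signs.

Let $\bar N$ be the expected number of purchases, averaged over $\sigma$. Flipping one sign contributes relative entropy $\epsilon\log\frac{1+\epsilon}{1-\epsilon}\le4\epsilon^2$ for each purchase at that coordinate. By the chain rule and the inequalities of Pinsker and Jensen, the total variation distance caused by a flip is on average at most $\sqrt{2\epsilon^2\bar N/(Mv)}$.

If $\bar N\le Mv/(8\epsilon^2)$, the expected fraction of wrong signs is therefore at least $1/4$ in every round. So the average regret is at least

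$$\min\{cMv/(8\epsilon^2),\ \epsilon T/4\}.\tag{3}$$

Take $\epsilon=\frac12(cv/T)^{\alpha/(3\alpha+D)}$. ∎

*Remark 3:* Suppose $cvk\le T$. Place $M=k$ points in distinct leaves of a $k$-leaf tree and take $\epsilon=\frac12(cvk/T)^{1/3}$. Then (3) gives regret at least $\frac18(cvk)^{1/3}T^{2/3}$, although a $k$-leaf rule has $A(h)=0$. For fixed $D$, the penalty in Theorem 1 is thus optimal at every such size.

### B. The Price of Competing With Arbitrary Learners

The term $\Lambda$ does not appear in Theorem 1. We now show that it cannot be removed from Theorem 2. We need a moment-matching bound that allows adaptive sampling.

*Lemma 6:* Let $\theta\in[-\epsilon,\epsilon]^M$. A randomized procedure adaptively chooses at most $n$ indices $i_t$, each time observing a sign $y_t$ with conditional mean $\theta_{i_t}$. Suppose two priors on $\theta$ have the same moments up to total degree $q\ge4en\epsilon^2$. Then the two laws of the transcript are within total variation distance $2^{-q}$.

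*Proof:* Put $z_t=y_t\theta_{i_t}$, with $z_t=0$ after the procedure stops. The likelihood ratio with respect to $\theta=0$ is

$$\prod_{t\le n}(1+z_t)=\sum_je_j^{(n)},$$

where $e_j^{(t)}$ is the $j$th elementary symmetric polynomial in $z_1,\dots,z_t$. For a fixed transcript, $e_j^{(n)}$ is a polynomial of degree $j$ in $\theta$. The terms with $j\le q$ therefore cancel between the two priors.

Under $\theta=0$, the $z_t$ are martingale differences. From $e_j^{(t)}=e_j^{(t-1)}+z_te_{j-1}^{(t-1)}$ we get

$$\mathrm E_0\big(e_j^{(t)}\big)^2\le\mathrm E_0\big(e_j^{(t-1)}\big)^2+\epsilon^2\,\mathrm E_0\big(e_{j-1}^{(t-1)}\big)^2.$$

By induction, $\mathrm E_0(e_j^{(n)})^2\le\binom nj\epsilon^{2j}\le(en\epsilon^2/j)^j$. The distance is thus at most $\sum_{j>q}(en\epsilon^2/j)^{j/2}\le2^{-q}$. ∎

***Theorem 4:*** Fix $L,\alpha,D,c$ and let $n_c=2$. For every sufficiently large $T$ there are two learners with the following property. Every learner has, on some i.i.d. stream satisfying Assumption 1,

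$$R(T)>(\log T)\min\{R^{(1)}(T),R^{(2)}(T)\}+\frac{T^{(\alpha+D)/(2\alpha+D)}}{\log^{12}T}.\tag{4}$$

*Proof:* The classifiers are the constants $+1$ and $-1$. Learner 1 always selects $+1$ and buys nothing.

If $\alpha=D=1$, let learner 2 always select $-1$ and buy nothing. When the label mean is constant, one of the two has zero regret, so Remark 3 with $k=1$ proves (4).

Now assume $\alpha<D$, and set

$$\epsilon=T^{-\alpha/(2\alpha+D)},\qquad B=T\epsilon/\log^{12}T,\qquad m=\lceil2\log_2T\rceil+1.$$

Use the $M$ points above, with label means $\theta_1,\dots,\theta_M$. Note that $T/M\asymp\epsilon^{-2}$, and that $T\epsilon^3$ is a positive power of $T$.

*Step 1: two priors that cannot be distinguished even with all labels.* Let $Z+m$ be Binomial$(2m,1/2)$. Let $\nu_0$ and $\nu_1$ be the laws of $\epsilon(Z^2-\frac12)/m^2$ given that $Z$ is odd and even, respectively.

A finite difference of order $2m$ annihilates polynomials of lower degree. Hence $\mathrm E[(-1)^ZP(Z)]=0$ whenever $\deg P<2m$, and $\nu_0,\nu_1$ have the same moments up to degree $m-1$.

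Put $\delta=\epsilon/(2m^2)$. The law $\nu_0$ is supported in $[\delta,\epsilon]$. The only negative atom of $\nu_1$ is $-\delta$, and it has mass

$$\varrho=2\binom{2m}m4^{-m}\ge m^{-1/2}.$$

By a Chernoff bound, with probability $1-o(1)$ every point receives at most $2T/M$ arrivals. Condition on such contexts and apply Lemma 6 at each point separately, with degree $m-1$. The fully labeled streams under $\nu_0^{\otimes M}$ and $\nu_1^{\otimes M}$ are then within distance $M2^{1-m}+o(1)=o(1)$.

*Step 2: an alternative with few optimal rules.* Let $q=\lceil16eB\epsilon^2\rceil+2m$. By Carathéodory's theorem, there is a prior $\nu_2$ that matches $\nu_1^{\otimes M}$ in all moments up to degree $q$ and is supported on at most

$$\binom{M+q}q\le(M+1)^q$$

points of the support of $\nu_1^{\otimes M}$. Take one optimal rule for each of these points. They form a dictionary with common length

$$\ell=q\log(M+1)=O(T\epsilon^3/\log^{11}T).$$

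Learner 2 runs this dictionary with budget $4(c\ell)^{1/3}T^{2/3}$. By Lemma 4, on every stream in the support of $\nu_2$,

$$R^{(2)}(T)=O\big(T\epsilon/\log^{11/3}T\big).\tag{5}$$

*Step 3: the learner cannot detect this alternative.* Suppose that some learner violates (4) on every stream. On the support of $\nu_0^{\otimes M}$ we have $R^{(1)}(T)=0$, so its regret there is at most $B$.

Let $N_a$ count its purchases and $N_-$ its selections of $-1$. Under $\nu_0^{\otimes M}$, its accumulated regret is at least $N_a+\delta N_-$. By Markov's inequality, the event

$$\mathcal G=\{N_a+\delta N_-\le4B\}$$

has probability at least $3/4$. By Step 1, it has probability at least $3/4-o(1)$ under $\nu_1^{\otimes M}$.

Whether $\mathcal G$ occurs can be decided by simulating the learner and stopping if it requests more than $\lfloor4B\rfloor$ labels. Apply Lemma 6 to this simulation, treating the contexts as part of its randomness. It follows that $\mathcal G$ has probability at least $3/4-o(1)$ under $\nu_2$ as well.

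*Step 4: the resulting regret.* Let $X$ count the rounds whose context has label mean $-\delta$. On the support of $\nu_1$, the indicator of $-\delta$ agrees with a polynomial of degree at most $m$. Since $q\ge2m$, the events $\{\theta_i=-\delta\}$ are pairwise independent under $\nu_2$, each with probability $\varrho$. Thus

$$\mathrm EX=\varrho T,\qquad \mathrm{Var}\,X\le T+T^2/M.$$

By Chebyshev's inequality, $X\ge\varrho T/2$ with probability $1-o(1)$. When this event and $\mathcal G$ both occur, the accumulated regret is at least

$$\delta(X-N_-)\ge\delta\varrho T/2-4B=\Omega\big(T\epsilon/\log^{5/2}T\big).$$

So some stream in the support of $\nu_2$ has $R(T)=\Omega(T\epsilon/\log^{5/2}T)$. By (5), the right side of (4) on that stream is $O(T\epsilon/\log^{8/3}T)$. Since $8/3>5/2$, inequality (4) holds there for large $T$, a contradiction. ∎

## VII. Discussion

### A. Other Context Spaces

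The proof of Theorem 1 uses no geometry. It holds for any $H$ hierarchies on any measurable context space, including taxonomies of categorical metadata. Adding time as a context coordinate covers drifting accuracies.

### B. Limitations

SACE takes $T$ as input, and the contexts may not react to its decisions. Our guarantees concern regret, and we make no claim about running time. We have not optimized the logarithmic factors in $\Xi$ or in Theorem 4.

The penalty in Theorem 1 counts leaves and ignores how arrivals are divided among them. On very uneven sequences, the arrival-dependent bounds of [1, Theorem 2] and [4] can therefore be smaller. We do not know whether the penalty can be replaced, at constant cost, by $(c\kappa)^{1/3}\sum_vn_v^{2/3}$, where $n_v$ is the number of arrivals in leaf $v$.

## VIII. Conclusion

The exponent of [1] cannot be improved in the worst case, but a learner need not pay the worst-case price on every stream. An inexpensive estimate of its own regret lets it spend according to the complexity of the best selection rule. This improves the $T^\gamma$ rate on every fixed distribution, and improves it polynomially when the decision regions are regular. It also lets the learner match arbitrary competitors down to the free-label rate, which is the limit up to logarithms.

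## Appendix A: Notation and Standard Inequalities

Logarithms are natural unless a base is shown, $z_+=\max\{z,0\}$, and $\tilde O$ suppresses logarithmic factors. We use the following standard facts; see, for example, [21].

- **Hoeffding's maximal inequality.** For $n$ independent $[0,1]$-valued variables, some centered partial sum exceeds $u$ in absolute value with probability at most $2e^{-2u^2/n}$.
- **Bounded differences.** If a function of $n$ independent variables changes by at most $1$ when one variable changes, it exceeds its mean by $u$ with probability at most $e^{-2u^2/n}$.
- **Tail integration.** If $Z\ge0$ and $\mathrm P(Z>u)\le ae^{-2u^2/n}$ for all $u>0$, with $a\ge1$, then $\mathrm EZ^2\le n(1+\log a)/2$.
- **Symmetrization.** The expected maximum absolute value of centered sums of independent terms is at most twice that of the uncentered sums with independent random signs inserted.
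- **Rademacher maxima.** If each of $n$ Rademacher sums has squared coefficients totaling at most $v$, their expected maximum absolute value is at most $\sqrt{2v\log(2n)}$.
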